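# Frank-Wolfe Graph Matching Without Seeds: A Sharp Threshold for Four Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FAQ algorithm matches two graphs by applying the Frank-Wolfe method to an indefinite relaxation, starting at the barycenter. In experiments it finds the isomorphism between two copies of a uniformly random graph, yet fails under slight noise. We prove the first observation and quantify the second. Consider correlated Erdős-Rényi graphs with fixed edge probability $p$ and correlation $1-\lambda/n$, and let FAQ break ties at random. Put $v=p(1-p)$ and $\kappa=2\sqrt v\,e^{-2v\lambda}I_0(2v\lambda)$, where $I_0$ is the modified Bessel function. If $\kappa>\sqrt2-1$, then with high probability FAQ reaches the latent alignment in four iterations and stays there. If $\kappa<\sqrt2-1$, then with high probability four iterations match only a vanishing fraction of the vertices correctly. In particular, FAQ solves graph isomorphism for almost all graphs. The main step is to show that the early gradients have conditionally Gaussian tails, although every iteration reuses the same two graphs.

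## 1. Background and Overview

Graph matching asks for the bijection between the vertices of two graphs that creates the fewest adjacency disagreements. One of the standard heuristics is the FAQ algorithm of Vogelstein et al. (2015), which also underlies the seeded algorithm SGM of Fishkind et al. (2019).

Lyzinski, Fishkind and Priebe (2014) proved that exact graph matching recovers the latent alignment of correlated Erdős-Rényi graphs, and that one linear assignment does so when logarithmically many seeds are supplied. They also recorded two experimental facts about FAQ without seeds. It almost always finds the isomorphism between two copies of a uniformly random graph. It continues to succeed at very high correlation, but falls to chance level soon afterwards.

The subsequent theory does not reach these facts. Lyzinski et al. (2016) showed that the global optimum of the indefinite relaxation is the latent alignment, which leaves open whether Frank-Wolfe finds it. Fang, Sussman and Lyzinski (2018) proved convergence from a starting point that already carries enough information about the alignment. For the *convex* relaxation with Gaussian weights, Varma, Waldspurger and Massoulié (2025) and Massoulié et al. (2026) located a transition of the minimizer at $1-\varrho=n^{-1+o(1)}$, where $\varrho$ is the correlation. Algorithms designed for the random model do much better than FAQ: see Babai, Erdős and Selkow (1980) for isomorphism, and Mao, Rudelson and Tikhomirov (2021) and Ding and Li (2023) for constant noise. We know of no earlier proof that FAQ from the barycenter succeeds on Erdős-Rényi graphs, even isomorphic ones.

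Our first main result, Theorem 1, supplies this proof. For fixed edge probability and $1-\varrho=O(1/n)$, it gives an explicit condition under which four iterations recover the alignment exactly. Part ii is a partial converse, showing that the condition is sharp for four iterations. We do not prove failure for longer runs. Our second main result, Theorem 2, counts the correct matches in the first two iterations and explains the threshold.

The theorems are stated in Section 2 and proved in Appendix A. Section 3 describes the mechanism informally.

## 2. The Algorithm, the Random Graph Setting, and Main Results

### 2.1 The FAQ Algorithm

Let $A$ and $B$ be the adjacency matrices of two simple graphs on $n$ vertices. We identify a permutation $Y$ with the matrix having ones at the positions $(a,Y(a))$, and write $\langle\cdot,\cdot\rangle$ for the trace inner product. Graph matching maximizes $f(P)=\langle APB,P\rangle$ over permutation matrices.

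FAQ with $T$ iterations starts at $P_0=\mathbf 1\mathbf 1^{\mathsf T}/n$. For $t=1,\dots,T$ it performs two steps:

1. Find a permutation $Y_t$ maximizing $\langle AP_{t-1}B,Y\rangle$.
2. Let $P_t$ maximize $f$ on the segment from $P_{t-1}$ to $Y_t$.

It outputs a permutation maximizing $\langle P_T,Y\rangle$. Throughout, ties in the linear assignment problems are broken uniformly at random.

### 2.2 Nearly Isomorphic Erdős-Rényi Graphs

In the correlated Erdős-Rényi model, the pairs $(A_{kl},B_{kl})$, $k<l$, are independent, with Bernoulli$(p)$ marginals and correlation $\varrho$. The second graph is then relabeled by a latent alignment $\Phi$. We fix $p\in(0,1)$ and assume that
$$n(1-\varrho)\to\lambda\in[0,\infty).$$
Define
$$v=p(1-p),\qquad \kappa=2\sqrt v\;e^{-2v\lambda}I_0(2v\lambda),\qquad I_0(2x)=\sum_{j\ge0}\frac{x^{2j}}{(j!)^2}.$$
Note that $0<\kappa\le1$. "With high probability" means with probability tending to one.

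**Theorem 1.** *In this setting the following hold with high probability.*

*i) If $\kappa>\sqrt2-1$, then $P_t=\Phi$ for all $t\ge4$. Thus FAQ with at least four iterations outputs $\Phi$.*

*ii) If $\kappa<\sqrt2-1$, then the output of FAQ with at most four iterations agrees with $\Phi$ on at most $n^{4/5}$ vertices.*

**Theorem 2.** *In this setting, with high probability, $Y_1$ agrees with $\Phi$ on $(\kappa+o(1))\sqrt{n\log n}$ vertices, and $Y_2$ agrees with $\Phi$ on $n^{\beta+o(1)}$ vertices, where $\beta=1-(1-\kappa/\sqrt2)^2$.*

For two copies of a uniformly random graph, $\kappa=1$, so FAQ finds the isomorphism. For isomorphic graphs in general, the condition in part i is $p(1-p)>(3-2\sqrt2)/4$. This holds for $0.045\le p\le0.955$. At $p=0.04$, four iterations fail although there is no noise at all. For $p=1/2$ the critical value of $\lambda$ is about $2.46$, which corresponds to about $0.61n$ disagreeing vertex pairs.

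## 3. How FAQ Makes Its Own Seeds

This section is informal. The first gradient is a multiple of the outer product of the degree sequences, so $Y_1$ sorts the vertices by degree. About $2\sqrt{vn\log n}$ different degrees occur. Each contributes on average $e^{-2v\lambda}I_0(2v\lambda)$ correct matches, this being the probability that the noise preserves a vertex's degree.

These few matches act as seeds. The largest wrong entry in a row of the next centered gradient is about $\theta=v\sqrt{2n\log n}$, and the seeds raise each correct entry by $\kappa\theta/\sqrt2$. About $n^\beta$ correct entries then exceed their competitors. If $\beta>1/2$, the resulting matches dominate the third gradient. If $\beta<1/2$, they are fewer than the seeds that produced them.

The difficulty is that $Y_t$ is the exact solution of an optimization problem built from all of the edges, and may be very sensitive to each of them. We make no attempt to prove that it is stable. Instead we show that a change at one vertex can be cancelled exactly, in all the large gradient entries of the other vertices, by changing a few edges elsewhere. Consequently the run reveals little about any one vertex. This gives Gaussian tails for the gradient conditionally on its other large entries, which is enough to analyze the next assignment.

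The proof adapts several known ideas: switchings from graph enumeration, the rectangle property of communication protocols, decoupling, Stein's method, and the cavity approach to random assignment. The last two iterations in part i are a warm-start argument of the kind given by Fang, Sussman and Lyzinski (2018).

## 4. Discussion

On nearly isomorphic Erdős-Rényi graphs, four iterations of FAQ succeed because of exact ties in degree. This accounts for their fragility, since a bounded number of errors per vertex is enough to cross the threshold. We have not determined whether further iterations move the threshold. Our converse uses the fact that the early Frank-Wolfe directions are almost disjoint, and we establish this only for the first three.

## Appendix A. Proofs of Theorems 1 and 2

Section A.2 treats the first iteration. Section A.3 introduces a truncated algorithm that sees only the large entries of its gradients. Sections A.4 and A.5 prove conditional Gaussian tails for it. Section A.6 shows that truncation does not change the run, and Section A.7 completes both proofs.

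### A.1 Notation and Supporting Results

The algorithm is invariant under relabeling, so we take $\Phi=\mathrm{Id}$. Then $\operatorname{tr}Y$ counts the correct matches of $Y$. Put
$$L=\log n,\qquad\theta=v\sqrt{2nL}.$$
An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. Constants $c,C>0$ do not depend on $n$. We break ties in iteration $t$ by taking the first optimal permutation in an independent, uniformly random ordering.

A vertex pair is *discordant* if $A$ and $B$ differ on it, and *free* otherwise. With high probability there are at most $(\lambda+1)n$ discordant pairs, and at most $L$ at each vertex. Except when proving Lemma 7.i, we condition on such a set of pairs, on their values, and on the orderings. The free pairs are then independent Bernoulli variables with a common parameter $p+O(1/n)$, which we again call $p$.

Define
$$W=A-p\mathbf 1\mathbf 1^{\mathsf T},\quad W'=B-p\mathbf 1\mathbf 1^{\mathsf T},\quad G[P]=WPW',\quad\Omega(P,P')=\langle G[P],P'\rangle .$$
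The form $\Omega$ is symmetric. For doubly stochastic $P$, the difference $APB-G[P]$ is a sum of row and column constants that do not depend on $P$. We may therefore run FAQ with gradient $G[P]$ and objective $\Omega(P,P)$.

Besides the standard inequalities of Bernstein, McDiarmid, Freedman, Efron-Stein, Pinsker and Hanson-Wright, we use the following two results.

**Theorem 3** (Boucheron, Lugosi and Massart, 2013, Theorem 6.7). *Let $F$ be a function of independent bits, and let $F^e$ be its value after bit $e$ is flipped. If $\sum_e(F-F^e)_+^2\le a$ everywhere, then $\mathbb P(F\ge\mathbb EF+z)\le e^{-z^2/2a}$.*

**Theorem 4** (Lee and Yau, 1998). *Let $x$ be uniform on the vectors in $\{0,1\}^N$ with a given sum in $[cN,(1-c)N]$, and let $x^{kk'}$ be $x$ with two coordinates exchanged. Then*
$$\operatorname{Ent}(g^2)\le\frac CN\sum_{k,k'}\mathbb E\big(g(x)-g(x^{kk'})\big)^2.$$
*By tensorization, the same holds on a product of such slices, with the right sides added.*

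**Lemma 5.** *Suppose the law of a binary vector has relative entropy at most $\Lambda$ with respect to independent Bernoulli$(p)$ bits. Let $x$ be the vector minus $p\mathbf 1$. Then $\|\mathbb Ex\|^2\le C\Lambda$ and $\|\mathbb Exx^{\mathsf T}-v\,\mathrm{Id}\|_F\le C(1+\Lambda)$.*

**Proof.** For every $g$ we have $\mathbb Eg\le\Lambda+\log\mathbb E_0e^g$, where $\mathbb E_0$ refers to independent bits. For the first bound, take $g=\langle \mathbb Ex,x\rangle$ and use Hoeffding's lemma. For the second, take $g=c\langle M,xx^{\mathsf T}-v\,\mathrm{Id}\rangle$ with $\|M\|_F=1$ and use the Hanson-Wright inequality. $\blacksquare$

A *local sum* is a sum of bounded terms, each depending on at most two free pairs, in which each free pair occurs $O(1)$ times.

**Lemma 6.** *A local sum $F$ with $M$ terms satisfies $\mathbb P(|F-\mathbb EF|\ge z)\le2e^{-cz^2/M}$. If $M=O(n^2)$ and $z=O(n\theta)$, then for fixed $\delta>0$ and large $n$,*
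$$\mathbb P(F-\mathbb EF\ge z)\le2\exp\Big(-\frac{z^2}{2\operatorname{Var}F+\delta n^2}\Big).$$

**Proof.** The first bound is McDiarmid's inequality. For the second, expose the pairs one at a time. The martingale increments are bounded. The sum of their conditional variances has mean $\operatorname{Var}F$ and bounded differences, so it exceeds $\operatorname{Var}F+\delta n^2/4$ with probability at most $e^{-cn^2}$. Now apply Freedman's inequality. $\blacksquare$

By a union bound, outside a negligible event, all permutations $Y,Y'$ and vertex sets $S$ satisfy
$$\Big|\sum_{k\in S}G[Y](k,Y'(k))-v\operatorname{tr}Y\cdot\#\{k\in S:Y'(k)=k\}\Big|\le Cn\sqrt{|S|L}.\tag{1}$$

### A.2 The First Iteration

**Lemma 7.** *With high probability:*

*i) $\operatorname{tr}Y_1=(\kappa+o(1))\sqrt{nL}$, and $o(n)$ vertices lie in 2-cycles of $Y_1$;*

*ii) $\Omega(Y_1,Y_1)=\Theta(nL)$, and $P_1=Y_1$.*

**Proof.** i) By the rearrangement inequality, $Y_1$ is uniform among the permutations that match the two degree sequences in sorted order. Let $C_d$ and $C'_d$ be the sets of vertices of degree $d$ in $A$ and in $B$. Given the sets $Y_1^{-1}(C'_d)$, the maps onto the classes $C'_d$ are independent uniform bijections. The number of fixed points in $C'_d$ has conditional variance at most $2$ and conditional mean
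$$\mu_d=|Y_1^{-1}(C'_d)\cap C'_d|/|C'_d|\le1.$$
With high probability only $O(\sqrt{nL})$ classes are nonempty. A vertex of $C'_d$ lies in a 2-cycle with conditional probability at most $2/|C'_d|$. So it remains to estimate $\sum_d\mu_d$.

Fix a small $\delta>0$ and suppose $|d-np|\le(1-\delta)\sqrt{vnL}$. Then $\nu_d:=\mathbb E|C_d|\ge n^{\delta/2}$, and $\nu_{d+j}/\nu_d\to1$ for fixed $j$. A vertex of this degree loses and gains asymptotically independent Poisson$(v\lambda)$ numbers of edges. The law $\pi$ of their difference is symmetric, and $\pi_0=e^{-2v\lambda}I_0(2v\lambda)$.

The degrees of two vertices share only one pair. A second moment calculation therefore shows that $(\pi_{j'-j}+o(1))\nu_d$ vertices have degrees $(d+j,d+j')$, in probability and uniformly in $d$. Large values of $|j-j'|$ contribute little in expectation, by the Poisson tails. Since $\pi$ is symmetric, the numbers of vertices crossing level $d$ upward and downward differ by $o(\nu_d)$. Thus $C_d$ and $C'_d$ occupy the same ranks up to $o(\nu_d)$, and $\mu_d\to\pi_0$ in probability.

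By bounded convergence, these degrees contribute $(1-\delta+o(1))\kappa\sqrt{nL}$. The remaining degrees within $(1+\delta)\sqrt{vnL}$ of $np$ contribute $O(\delta\sqrt{nL})$. The expected number of vertices with any other degree is $o(\sqrt n)$. Let $\delta\to0$.

ii) Consider $\Omega(Y_1,Y_1)=\sum_{k,a}W_{ka}W'_{Y_1(k)Y_1(a)}$. The terms with a diagonal or discordant factor total $O(n)$. The squares of free pairs total $\Theta(nL)$, by part i. We show that the sum $F$ of the other terms has $\mathbb E|F|=O(n)$.

Divide the free pairs independently and uniformly among four classes $X,R,X',R'$. Let $F'$ consist of the terms with first factor in $X$ and second factor in $X'$. Averaging over the division gives $\mathbb E|F|\le16\,\mathbb E|F'|$.

Condition on the degree sequences of $A$ restricted to $X\cup R$ and to $X'\cup R'$. Then $Y_1$ is known, and the vectors $W_X$ and $W_{X'}$ are independent. If $\Sigma,\Sigma'$ are their second moment matrices, the conditional mean of $F'^2$ is at most $4\|\Sigma\|_F\|\Sigma'\|_F$. By Lemma 5,
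$$\mathbb E\|\Sigma\|_F\le Cn+C\big(\mathsf H(\deg_{X\cup R})-\mathsf H(\deg_R)\big),$$
where $\mathsf H$ is entropy given the division. Indeed, the difference is the mutual information between $W_X$ and $\deg_{X\cup R}$.

Subadditivity gives $\mathsf H(\deg_{X\cup R})\le nL/2+O(n)$. Let $m_k$ count the pairs of $R$ from $k$ to later vertices. Exposing the vertices in order gives
$$\mathsf H(\deg_R)\ge\sum_k\mathbb E\big(\tfrac12\log(1+m_k)-C\big)=nL/2-O(n).$$
Hence $\mathbb E|F|=O(n)$.

Finally, $\Omega(P_0,P_0)$ and $\Omega(P_0,Y_1)$ are at most $\|W\mathbf 1\|\|W'\mathbf 1\|/n$ in absolute value, and this has mean $O(n)$. So the objective is strictly convex on the first segment and is maximized at $Y_1$. $\blacksquare$

### A.3 Truncated Runs

Fix $\varepsilon=10^{-5}$. From now on $t\in\{2,3,4\}$, and we consider $t=3,4$ only when $\kappa<\sqrt2-1$.

A *mask* is a symmetric set of $O(1)$ matrix positions. The *run* with a given mask starts from $P_1=Y_1$. In round $t$, write $P_{t-1}=\sum_{s<t}w_sY_s$ and put
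$$G_t=G[P_{t-1}],\qquad\theta_t=\theta\|w\|_2,\qquad H_t(k,l)=\max\{G_t(k,l),(1-\varepsilon)\theta_t\},$$
except that $H_t=-\infty$ on the mask. We call $(1-\varepsilon)\theta_t$ the *floor*. The run chooses $Y_t$ to maximize $\langle H_t,Y\rangle$ and then performs the exact line search. Masking positions that a run does not use leaves its permutations unchanged.

The *partners* of $a$ are the vertices $Y_s^{\pm1}(a)$, $s<t$. Let $\eta=\eta(n)\to0$ be any sequence. A run is *normal before $t$* if:

- (a) all degrees of $A$ are within $\sqrt nL$ of $np$, and at most $\eta n$ vertices lie in 2-cycles of $Y_1$;
- (b) $\operatorname{tr}Y_s\le(\kappa+\eta)\sqrt{nL}$ for $s<t$;
- (c) $H_s(k,Y_s(k))\ge(1-\eta)\theta_s$ for all $k$ and $2\le s<t$.

A vertex $a$ is *ordinary* if $a$ and its $2(t-1)$ partners are distinct and, for all $s<u\le t$, the entries of $G_u$ at $(a,a)$, $(a,Y_s^{\pm1}(a))$ and $(Y_s^{\pm1}(a),a)$ are at most $0.95\,\theta_u$.

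**Lemma 8.** *Outside a negligible event, every run that is normal before $t$ has $n-o(n)$ ordinary vertices. Moreover, for $s<t$, the weight vector of $P_s$ has direction within $o(1)$ of $(1,0,0)$, $(1,1,0)$ or $(1,1,2-\sqrt2)$, for $s=1,2,3$ respectively.*

The cosines between these three directions are less than $0.93$.

**Proof.** We first show that $Y_1$ costs almost nothing in a union bound. Consider local sums $F$ specified by $Y_1$ and by one of $e^{(h+o(1))nL}$ further choices, where $h\ge0$ is fixed. Compute means and variances with $Y_1$ and those choices frozen. We claim that outside a negligible event, whenever (a) holds, all of them satisfy
$$F-\mathbb EF\le\sqrt{2hnL\operatorname{Var}F}+o(n\theta).\tag{2}$$

Split the vertices into blocks of size about $\delta n$, and let $R$ be the set of pairs within blocks. By Lemma 6, deleting the terms that involve $R$ changes $F-\mathbb EF$ by $O(\sqrt\delta\,n\theta)$, uniformly over all choices and all values of $Y_1$. Given the pairs outside $R$, any one degree sequence has probability at most $n^{-n/2}e^{O(n)}$, as one sees by exposing the vertices in order. Condition (a) allows only $n^{n/2}e^{o(nL)}$ degree sequences, and each determines $Y_1$. Sum the second bound of Lemma 6, for the shortened sums, over the sequences and choices. Letting $\delta\to0$ slowly gives (2).

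Let $\gamma$ be the symmetric matrix with zero diagonal, $\gamma_{12}=1$ and $\gamma_{13}=\gamma_{23}=1/\sqrt2$. We prove two statements by induction on $m<t$. First, any two of $\mathrm{Id},Y_1^{\pm1},\dots,Y_m^{\pm1}$ agree on $o(n)$ vertices. Second, for $s,u\le m$ and uniformly over sets $S$,
$$\sum_{k\in S}G[Y_s](k,Z(k))=o(n\theta)+|S|\cdot\begin{cases}\gamma_{su}\theta,&Z=Y_u,\\0,&Z=Y_u^{-1},\\v\operatorname{tr}Y_s,&Z=\mathrm{Id}.\end{cases}\tag{3}$$

These statements imply the lemma. In units of $n\theta$, the line searches for $P_2$ and $P_3$ maximize $2\alpha(1-\alpha)$ and $\frac12(1-\alpha)^2+\sqrt2\alpha(1-\alpha)$, up to $o(1)$. This gives the stated weights. By (3), all but $o(n)$ of the entries of $G_u/\theta_u$ at earlier partner positions are at most $o(1)$ plus $0$, $1/\sqrt2$ or $\cos(\pi/8)$, for $u=2,3,4$ respectively. By (b), all but $o(n)$ of its diagonal entries are below $3/4$.

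For the induction, put $F=\sum_{s<u\le m}\gamma_{su}\Omega(Y_s,Y_u)$. Condition (c), the weights already found, and (1) give $F\ge(m-1-o(1))n\theta$. Its frozen mean is $O(nL)$.

For $m=1$ the first statement follows from (a) and (b). For $m>1$, condition (c) and the entry bounds above show that $Y_m$ agrees with $\mathrm{Id}$, and with each earlier $Y_s^{\pm1}$, on $o(n)$ vertices. Apart from $O(n)$ exceptions, a monomial $W_{ka}W'_{Y(a)Z(k)}$ also occurs in $\Omega(Y',Z')$ only if $\{Y,Z\}$ agrees at $a$ and $k$ with $\{Y',Z'\}$ or with $\{Y'^{-1},Z'^{-1}\}$. Hence
$$\operatorname{Var}F=(m-1+o(1))v^2n^2.$$
If $Y_m$ had $\delta n$ vertices in 2-cycles, then (2) would apply with $h=m-1-\delta/2$, contradicting the lower bound on $F$. This proves the first statement.

Let $F'$ be the left side of (3) minus its frozen mean. Put $g=\gamma_{su}|S|/n$ if $Z=Y_u$, and $g=0$ otherwise. Counting common monomials gives $\operatorname{Cov}(F,F')=(g+o(1))v^2n^2$, and $\operatorname{Var}F'=O(n^2)$. By (2) with $h=m-1$,
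$$F\pm\delta F'\le\big(m-1\pm\delta g+C\delta^2+o(1)\big)n\theta.$$
Subtract the lower bound on $F$, divide by $\delta$, and let $\delta\to0$ slowly. This proves (3). $\blacksquare$

### A.4 Cancelling a Change Exactly

Let $D$ be a large even integer, $r=D^{12}$ and $r_1=D^4$. Consider a bipartite graph with $r$ rows and $r$ columns, all joined, and two special columns $k,k'$ joined to the first $r_1$ rows. Put independent Bernoulli$(p)$ bits $z_{ab}$ on its edges.

At each vertex $a$, record the degree $\sum_bz_{ab}$ and at most $D$ weighted sums $\sum_bz_{ab}\xi_{a,b,j}$. The coefficients $\xi$ are bits independent of $z$. They are independent Bernoulli$(p)$ variables, except that the coefficients of a row on its special edges may be arbitrary. Let $\mathbf T$ be the vector of all recorded numbers.

**Lemma 9.** *Let $\Delta$ equal $(1,b)$ at $k$, $-(1,b')$ at $k'$, and zero elsewhere, where the first coordinate is the degree and $b,b'$ are any binary vectors. Then the total variation distance between $\mathbf T$ and $\mathbf T+\Delta$, given $\xi$, has mean tending to zero as $D\to\infty$, uniformly in $b,b'$.*

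**Proof.** Adding dummy sums, we may assume that each vertex has exactly $D$ of them. For a random vector $X$ write $\|u\|_X=d_{TV}(X,X+u)$. This is symmetric and subadditive in $u$. It does not increase when an independent vector is added to $X$.

Let $\mathbf T_0$ be the contribution of the $r\times r$ array. Its entropy is $O(rD\log r)$. Pairing the columns divides the array into $r^2/2$ independent pairs of bits. By superadditivity of information and symmetry, each pair has mutual information $O(D\log r/r)$ with $\mathbf T_0$, given $\xi$.

Let $u$ be the change in $\mathbf T_0$ when one pair goes from $(1,0)$ to $(0,1)$, and let $X$ be the contribution of the other pairs. Pinsker's inequality gives $\mathbb E\|u\|_X\le C\sqrt{D\log r/r}$. Flipping one coefficient of this pair leaves $X$ unchanged, changes $u$ by a coordinate vector, and changes the probability of $\xi$ by a bounded factor. Hence every weighted coordinate $e$ at a row satisfies
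$$\mathbb E\|e\|_{\mathbf T_0}\le C\sqrt{D\log r/r}.\tag{4}$$

Now condition on the sums $z_{ak}+z_{ak'}$, and let $\mathbf T_1$ consist of the coordinates at $k$ and $k'$. Its entropy is $O(D\log r_1)$. Apply the same argument to the $r_1$ pairs $(z_{ak},z_{ak'})$. It bounds the mean of $\|\cdot\|_{\mathbf T_1}$ by $C\sqrt{D\log r_1/r_1}$, both for the change caused by one pair and for each weighted coordinate. The vector $\Delta$ differs from that change, suitably signed, by at most $2D$ such coordinate vectors. So $\mathbb E\|\Delta\|_{\mathbf T_1}\to0$.

The special edges also contribute to the weighted sums of the rows. By (4), removing that contribution changes the law of $\mathbf T$ by $O(r_1D\sqrt{D\log r/r})=o(1)$ in mean total variation. After its removal, $\mathbf T_1$ is conditionally independent of the other coordinates. $\blacksquare$

All configurations with $\mathbf T=y$ or $\mathbf T=y+\Delta$ have the same number of ones, and hence the same probability. For each $\xi$ and $y$, match as many of the former as possible to the latter. This gives a measure-preserving partial bijection that adds $\Delta$ to $\mathbf T$. Its domain and range have the same probability, which averages to $1-o(1)$ over $\xi$.

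### A.5 The Gradient Has Conditionally Gaussian Tails

For a fixed set $\mathcal R$ of positions, the *history* of a run consists of the degrees, the permutations, weights and matrices $H_u$ of the rounds before $t$, and the restriction of $H_t$ to $\mathcal R$.

Let $(R_u)$ be the following assertion: uniformly over masks of any bounded size, it is negligible that the run is normal before $u$ and some row or column of $G_u$ has more than $n^{7\varepsilon}$ entries that are at least $(1-3\varepsilon)\theta_u$.

Fix a vertex $i$ and a set $J$ of $O(1)$ vertices, with $i\notin J$ or $J=\{i\}$. In the first case the *test entries* are $G[Y_s](i,j)$ and $G[Y_s](j,i)$, for $j\in J$ and $s<t$. In the second case they are $G[Y_s](i,i)-v\operatorname{tr}Y_s$, for $s<t$.

**Proposition 10.** *Assume $(R_u)$ for $2\le u<t$, and also for $u=t$ if $\mathcal R\ne\emptyset$. Let the mask contain $\{i\}\times J$. Let $E$ be an event determined by the history, with $\mathbb P(E)\ge n^{-K}$ for a fixed $K$. Suppose that on $E$ the run is normal before $t$ and $Y_1^{\pm1}(i)\notin J$. The last condition may be dropped if $t=2$ and $\mathcal R=\emptyset$.*

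*Let $Z$ be a linear combination of the test entries whose coefficient vector has norm one and is determined by the history. Then for each fixed $x>0$, uniformly in these choices,*
$$\mathbb P(Z\ge x\theta\mid E)=n^{-x^2+o(1)}.$$

**Proof.** Put $\zeta=n^{-1/10}$, $N=\zeta n$ and $\Lambda=n^{0.11}$, and let $D$ be the even integer nearest to $n^{8\varepsilon}$. Let $I_1=\{i\}$, $I_2=J$ and $I=I_1\cup I_2$. Independently of everything else, place each vertex outside $I$ in $V_1$, in $V_2$, or in neither, with probabilities $\zeta,\zeta,1-2\zeta$. The *hidden pairs of side $b$* are the free pairs within $V_b$ or between $I_b$ and $V_b$.

Below, "by sampling" refers to concentration over $V_1,V_2$ with the graphs fixed. The sums involved have dependency degree $O(1)$, or $O(D^2)$ when we count helpers. Bernstein's inequality applies after splitting them into classes of independent terms.

*Step 1: a simulation, and its cells.* Let $G_u^\circ$ be $G_u$ computed with the hidden entries of $W,W'$ replaced by zero. A *candidate* of round $u$ is an unmasked position with $G_u^\circ\ge(1-2\varepsilon)\theta_u$. For $u=t$ we allow only positions in $\mathcal R$. The *simulation* computes $H_u$ exactly at the candidates and sets it to the floor at the other unmasked positions. Besides the pairs that are not hidden, it needs only the following *statistics*:

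- the degrees of $A$;
- $(AY_sB)_{kl}$, for each candidate $(k,l)$ of a round $u$ and each $s<u$;
- if $t>2$, the line search totals $\langle AY_sB,Y_u\rangle$ for $s,u<t$.

Suppose the run is normal before $u$. By sampling, each entry of $G_u^\circ$ is $1-O(\zeta)$ times that of $G_u$, plus $O(\sqrt NL)$. So the candidates include all allowed positions above the floor, and none below $(1-3\varepsilon)\theta_u$. By induction on the rounds, outside a negligible event the simulation agrees with the run for as long as either is normal.

Let $\Gamma$ be the graph, with loops, formed by the candidates, the pairs of partners, and the discordant pairs. For each statistic $(AY_sB)_{kl}$, put $(l,Y_s)$ on the *list* of $k$ and $(k,Y_s^{-1})$ on the list of $l$. Switching on a free pair $\{k,a\}$ affects the item $(l,Y)$ of $k$ by the adjacency bit at $\{Y(a),l\}$. A diagonal statistic changes by the sum over its two items. If it contains the square of the switched pair, we assign the changes $1$ and $0$ to those items.

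Call $a\in V_b$ *clean* if it has no $\Gamma$-neighbor in $V_{3-b}\cup I$. Let $V'_b$ be the vertices of $V_b$ with no $\Gamma$-neighbor in $I$. The *private* pairs of side $b$ are the free pairs within $V_b$ that have a clean endpoint, together with the *hub pairs* $I_b\times V'_b$. All other pairs are public.

No term of a statistic contains private pairs of both sides. Indeed, the two pairs in a term have their endpoints matched by candidate or partner edges. A clean endpoint rules this out. For two hub pairs it would require such an edge between $i$ and $J$, which the mask and the hypothesis on $Y_1$ exclude. If $t=2$ and $\mathcal R=\emptyset$, the statistics contain no products at all. Each statistic is therefore the sum of a public part and one part for each side.

Delete from the test entries their centering and the terms indexed by fixed points of $Y_s$. Each then splits into three such parts plus *cross terms*, which are products of hub pairs from the two sides.

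Let $\omega$ list, in order of use, the three parts of the following quantities: the line search totals, the candidate statistics with an endpoint in $I$, and these shortened test entries. When all lists have size at most $D$, there are at most $e^{D^2}$ possible values of $\omega$.

For a fixed $\omega$, consider the simulation that reads these quantities from $\omega$ instead of computing them. Put two outcomes in the same *coarse cell* if they share the public pairs and both private parts of every other statistic. They then have the same simulation, by induction on the rounds. So for each $\omega$, $V_1$ and $V_2$, the coarse cells are disjoint.

A *cell* is the subset of a coarse cell on which $\omega$ is correct. A cell determines the simulated history. It is defined by separate conditions on the two sides, so **the two sides are independent given the cell.**

A *helper* is a clean vertex $a$ such that $a$ and its partners are distinct, $(a,a)$ is never a candidate, and no position joining $a$ to $Y_s^{\pm1}(a)$ is a candidate after round $s$. Call a coarse cell, and its cell, *good* if the hypothesis on $Y_1$ holds where required and:

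- all lists and closed $\Gamma$-neighborhoods have size at most $D$;
- each $V_b$ has at most $2N$ vertices and at least $N/2$ helpers;
- $\big|\sum_{k\in V'_b}W_{hk}\big|\le\sqrt NL$ for each $h\in I_b$.

On $E$, the cell is good outside a negligible event. To see this, enlarge $\Gamma$ by treating as a candidate every allowed position with $G_u\ge(1-3\varepsilon)\theta_u$. The enlarged graph does not depend on $V_1,V_2$. The three conditions then follow from $(R_u)$, Lemma 8 and sampling.

*Step 2: moves within a good coarse cell.* Fix $h\in I_b$ and $k,k'\in V'_b$ at $\Gamma$-distance at least $4$. A *block* is a tuple of $2r$ helpers in $V_b$ at distance at least $4$ from each other and from $k,k'$. All but $o(1)$ of the tuples of helpers are blocks. Arrange a block and $k,k'$ as in Section A.4, with the items on their lists as the weighted sums.

We check the hypotheses of Lemma 9. The coefficients of an edge $\{a,a'\}$ lie between the neighborhoods of $a$ and $a'$. By the distance condition they are free pairs, are neither block edges nor hub pairs, and are disjoint for different edges. The coefficients of a vertex on an edge to a helper are distinct, because the helper's partners are distinct. Finally, suppose two helpers $a,a'$ shared a coefficient. Then $a$ would have an item $(Y'(a),Y)$ and $a'$ an item $(Y(a'),Y')$. By the definition of a helper, each of $Y,Y'$ would come from an earlier round than the other, which is impossible.

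Changing $(A_{hk},A_{hk'})$ from $(1,0)$ to $(0,1)$, in both graphs, subtracts a vector $(1,b_k)$ at $k$ and adds a vector $(1,b_{k'})$ at $k'$. We cancel this with the partial bijection of Section A.4. The combined move preserves the measure, the coefficients, $b_k$, $b_{k'}$, and the coarse cell.

For each block, divide the indicators of the domain and range of the bijection by their common probability. That probability is computed with $\Gamma$, the lists and $b_k,b_{k'}$ frozen, and is at least $1/2$. Average over blocks to obtain $U^+_{kk'}$ and $U^-_{kk'}$, with values in $[0,2]$. Let $X$ be the vector of all hub pairs. If $x'$ arises from $x$ by the change above, then within the coarse cell
$$\mathbb E[U^+_{kk'};X=x]=\mathbb E[U^-_{kk'};X=x'].\tag{5}$$

Define
$$\mathcal N^2=\frac1N\sum_{k,k',\pm}(U^\pm_{kk'}-1)^2.$$
We claim that with probability at least $1-e^{-n}$, simultaneously for all good coarse cells containing the outcome and all $h$ and $b$,
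$$\mathcal N^2\le\Lambda_1:=D^{58}/\zeta.\tag{6}$$

Freeze the permutations, the candidates and all the vectors $b_k$. There are at most $e^{nD^2}$ choices. Each $U^\pm_{kk'}$ then has mean one, and only pairs among the at most $2DN$ vertices within distance one of $V_b$ matter. Put $g=CrD$. Flipping a pair changes $U^\pm_{kk'}$ by at most $g/N$ if the pair has an endpoint within distance one of $k$ or $k'$, and by at most $(g/N)^2$ otherwise. The Efron-Stein inequality gives $\mathbb E\mathcal N^2\le D^{55}$.

Write $\mathcal N=N^{-1/2}\langle y,U-1\rangle$ with $\|y\|=1$, and let $y_k$ be the norm of the coordinates of $y$ involving $k$. Flipping a pair $e$ decreases $\mathcal N$ by at most
$$\frac{Cg}N\sum_{k:\operatorname{dist}(k,e)\le1}y_k+Cg^2N^{-3/2}.$$
The squares of these bounds sum to at most $C(g^2D^3+g^4D^2)/N\le D^{55}/N$. By Theorem 3, (6) fails with probability at most $e^{-cnD^3}$. A union bound proves the claim.

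*Step 3: the hub pairs are nearly unconstrained.* In a good coarse cell, the degrees confine $X$ to a product of slices. Let $q$ be its law, and $F$ its density with respect to the uniform law on that product. By (5) and the Cauchy-Schwarz inequality,
$$\big(\sqrt{q(x)}-\sqrt{q(x')}\big)^2\le C\,\mathbb E[(U^+_{kk'}-1)^2;X=x]+C\,\mathbb E[(U^-_{kk'}-1)^2;X=x'].$$
If $q(x')\le q(x)/4$, the second term can be omitted, since (5) then gives $\mathbb E[U^+_{kk'}\mid X=x]\le1/2$. The same holds with $x$ and $x'$ interchanged.

Apply Theorem 4 to $\varphi=(\sqrt F-e^{\ell/2})_+$. Its support has uniform measure at most $e^{-\ell}$, so
$$\operatorname{Ent}(\varphi^2)\ge\ell\,\mathbb E_{\rm unif}\varphi^2\ge c\,\ell\,q(F\ge e^{\ell+1}).$$
Each $k$ has at most $D^3$ vertices $k'$ within distance three, and we bound their terms trivially. With $\mathcal N^2$ now summed over $h$ and $b$, we obtain
$$\ell\,q(F\ge e^{\ell+1})\le C\,\mathbb E[\mathcal N^2+D^3;F\ge e^{\ell-2}].$$

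Multiply by the probability of the coarse cell, and sum over $\omega$ and over good coarse cells. Let $\nu(\ell)$ be the resulting total mass of $\{F\ge e^\ell\}$. Then $\nu(\ell)\le e^{D^2}$, and for $\ell\ge C\Lambda_1$, (6) gives
$$\nu(\ell+1)\le\tfrac12\nu(\ell-2)+e^{-n/2}.$$
Iterating $4D^2$ times shows that $\nu(C\Lambda_1)$ is negligible, for a larger $C$.

The good cells that have less than $e^{-2D^2}$ of the probability of their coarse cell have total probability at most $e^{-D^2}$. The product of slices has probability at least $e^{-CL^2}$ under independent bits. Since $\Lambda_1=o(\Lambda)$, we conclude:

$(\ast)$ *It is negligible that the cell is good and the conditional density of $X$ given the cell, relative to independent Bernoulli$(p)$ bits, exceeds $e^\Lambda$ at the observed value.*

This has two consequences on good cells. Any event about $X$ that is specified by the cell, and has probability at most $e^{-2\Lambda}$ under independent bits, is negligible. Also, outside a negligible set of cells, the conditional law of $X$ has relative entropy at most $\Lambda+1$, because its log density is always at most $Cn$.

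*Step 4: Stein's method.* Let $Z_0$ be the combination of the shortened test entries. Then $Z-Z_0$ is a sum of $O(\sqrt{nL})$ centered terms indexed by fixed points. By $(\ast)$ and Lemma 6, those indexed by $V'_1$ total at most $n^{0.31}$ in absolute value. By sampling, they total $\zeta(Z-Z_0)+O(n^{0.31})$. So $Z-Z_0=o(\theta)$ on $E$ outside a negligible event, and it suffices to treat $Z_0$.

Let $Q$ be the sum of the cross terms in $Z_0$. The cell determines $Z_0-Q$. We have $Q=x_1^{\mathsf T}Mx_2$, where $x_1,x_2$ are the centered hub vectors of the two sides and $\|M\|_{op}=O(1)$. Put $\zeta'=\zeta^2$ if $i\notin J$, and $\zeta'=2\zeta^2$ if $J=\{i\}$.

Up to $O(D)$ terms, $Q$ is a subsum of $Z_0$ in which each term is present with probability $\zeta'$, given the graphs. By Lemma 8 the permutations $Y_s^{\pm1}$ are almost disjoint, so sampling gives $\|M\|_F^2=(1+o(1))\zeta'n$. Put $\sigma=v\sqrt n$. Independence of the sides and Lemma 5 give
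$$\mathbb E[Q\mid\text{cell}]=O(\Lambda),\qquad\mathbb E[Q^2\mid\text{cell}]=v^2\|M\|_F^2+O(\Lambda\sqrt n+\Lambda^2)=(1+o(1))\zeta'\sigma^2.$$
Moreover $Q$ has $O(\zeta^2n)$ terms, so $|Q|\le n^{0.46}$ by $(\ast)$ and Lemma 6. All of this holds on $E$ outside a negligible event.

Let $z=Z_0/\sigma$, and let $\phi$ be a function that is polynomially bounded in $n$, along with its first two derivatives. Evaluate $\mathbb E[Q\phi(z)\mid E]$ in two ways. First average over $V_1,V_2$. Then instead condition on the cell, which determines $E$ up to a negligible event, and expand $\phi$ about $(Z_0-Q)/\sigma$. Dividing by $\zeta'\sigma$ yields
$$\mathbb E[z\phi(z)-\phi'(z)\mid E]=o(1)\,\mathbb E[|\phi'(z)|\mid E]+O(n^{-0.03})\,\mathbb E[\phi^*(z)\mid E]+O(1/n).\tag{7}$$
Here $\phi^*(z)$ is the supremum of $|\phi|+|\phi'|+|\phi''|$ within $n^{-0.03}$ of $z$.

Let $\psi(y)=(e^{-y}+n^{-K'})^{-1}$ and $m(a)=\mathbb E[\psi(az)\mid E]$, for $0\le a\le C\sqrt L$. The first three derivatives of $\psi$ are $O(\psi)$, and
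$$\psi-3n^{-K'}\psi^2\le\psi''\le\psi.$$
Equation (7) with $\phi(z)=\psi'(az)$ gives
$$m'(a)=a\,\mathbb E[\psi''(az)\mid E]+o(1+a)\,m(a)+O(1/n).$$
Therefore $m(a)\le e^{a^2/2+o(L)}$ for every fixed $C$ and $K'$. Applying this with $2a$ and $2K'$ shows that $n^{-K'}\mathbb E[\psi(az)^2\mid E]\le1/n$ once $K'$ is large in terms of $C$. The differential equation then gives $m(a)=e^{a^2/2+o(L)}$.

Markov's inequality now gives $\mathbb P(z\ge y\mid E)\le e^{-y^2/2+o(L)}$ for $0\le y=O(\sqrt L)$. For the lower bound take $a=y+\delta\sqrt L$. By the upper bound, values of $z$ outside $[y,y+2\delta\sqrt L]$ contribute $o(m(a))$ to $m(a)$. Hence
$$\mathbb P(z\ge y\mid E)\ge\tfrac12\,m(a)\,e^{-a(y+2\delta\sqrt L)}.$$
Take $y=x\sqrt{2L}$ and let $\delta\to0$. $\blacksquare$

### A.6 Truncation Does Not Change the Run

A position $(i,j)$ is *new* if $i\ne j$ and $j$ is not a partner of $i$. It is *fresh* if, in addition, $(i,j)\notin\mathcal R$ and every entry at $(i,j)$ or $(j,i)$ in the history is at its floor.

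**Lemma 11.** *Assertion $(R_t)$ holds. For the unmasked run, the following hold for each fixed $x\in(1-\varepsilon,1+\varepsilon)$.*

*i) The probability that the run is normal before $t$, $(i,j)$ is new, and $G_t(i,j)\ge x\theta_t$ is at most $n^{-x^2+o(1)}$.*

*ii) The probability that the run is normal before $t$, $(i,j)$ is new, and two of the entries $G_u(i,j),G_u(j,i)$, $2\le u\le t$, exceed their floors is $O(n^{-1.03})$.*

*iii) Outside a negligible event, if the run is normal before $t$ and $(i,j)$ is fresh, then $\mathbb P(G_t(i,j)\ge x\theta_t\mid\text{history})=n^{-x^2+o(1)}$.*

**Proof.** We prove $(R_t)$ by induction on $t$. Suppose $m$ given positions in one row or column are new and have entries at least $(1-3\varepsilon)\theta_t$. Masking them and their transposes does not alter the earlier permutations. Their normalized sum is at least $\sqrt m(1-3\varepsilon)\theta$. By Proposition 10 with $\mathcal R=\emptyset$, this happens in a normal run with probability at most $n^{-m(1-3\varepsilon)^2+o(1)}$. So the number of such entries has $m$th factorial moment at most $n^{6\varepsilon m}$. Since $m$ is arbitrary, Markov's inequality proves $(R_t)$.

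Parts i and ii follow by the same masking. In part ii, the two coefficient vectors have cosine at most $0.93$ by Lemma 8. Their normalized sum therefore exceeds $2(1-\varepsilon)\theta/\sqrt{3.86}$, and $4(1-\varepsilon)^2/3.86>1.03$.

For part iii, let $E$ be any set of such histories with probability at least $n^{-K}$. Mask $(i,j)$ and $(j,i)$. Let $E'$ be the event that the masked history, with the masked entries reset to their floors, belongs to $E$. Then $E$ is exactly the part of $E'$ on which those true entries are at most their floors. By Proposition 10, $\mathbb P(E\mid E')=1-o(1)$. The computation in part ii, conditional on $E'$, gives
$$\mathbb P(E,\ G_t(i,j)\ge x\theta_t\mid E')=n^{-x^2+o(1)}-O(n^{-1.03})=n^{-x^2+o(1)}.$$
Apply this to the histories on which the exponent is too large, or too small, by a fixed amount. $\blacksquare$

**Proposition 12.** *Fix $0<\delta<\varepsilon/20$. With high probability, if the unmasked run is normal before $t$, then every optimal assignment for $H_t$ has the following properties.*

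*i) It uses only entries that are at least $(1-11\delta)\theta_t$.*

*ii) It uses every diagonal entry that is at least $(1+14\delta)\theta_t$ and whose row and column have no other entry above $(1+\delta)\theta_t$.*

**Proof.** Write $H=H_t/\theta_t$. We use three facts. They also hold with rows and columns interchanged, and with any smaller fixed $\delta$.

- **(F1)** With high probability, all but $o(n)$ rows have maximum at most $1+\delta$. This follows from Lemmas 8 and 11.i.
- **(F2)** Outside a negligible event, every submatrix with at least $n^{2-\delta}$ entries has an entry at least $1-\delta$. Reveal the entries in a fixed order. Only $n^{1+8\varepsilon}$ of them fail to be fresh at their turn. By Lemma 11.iii, each of the others is at least $1-\delta$ with conditional probability at least $n^{-1+3\delta/2}$. Off the negligible event where these statements fail, a given submatrix has no such entry with probability at most $\exp(-n^{1+\delta/2}/2)$. There are at most $4^n$ submatrices.
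- **(F3)** Suppose a set of at least $n/3$ columns is determined by the entries outside row $k$. Outside a negligible event, row $k$ has an entry at least $1-\delta$ in that set. To see this, reveal row $k$ last.

For sets $S$ of rows and $S'$ of columns with $|S|=|S'|\le2$, define
$$\phi(S;S')=\mathrm{OPT}(H\text{ without }S,S')-\mathrm{OPT}(H)+|S|,$$
where $\mathrm{OPT}$ is the optimal assignment value. We will prove that
$$\phi(k;j)\le11\delta\quad\text{for all }k,j.\tag{8}$$
In this proof "most" means all but a fraction $o(1)$.

*Most columns are equivalent.* Let $|S|=|S'|+1\le2$, put $g(l)=\phi(S;S'\cup\{l\})$, and let $\bar g$ be a median of $g$. Fix a column $l_0$ and an optimal assignment without $S$ and $S'\cup\{l_0\}$. Then $g(l)-g(l_0)$ is the largest gain of an alternating path from $l$ to $l_0$, and no alternating cycle has positive gain. Hence, if row $k$ is assigned to $l'$,
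$$g(l')\ge g(l)+H_{kl}-H_{kl'}\quad\text{for all }l.$$
Apply (F2) to the columns with $g>\bar g+2\delta$ and to the rows from (F1) that are assigned to columns with $g\le\bar g$. It follows that at most $3n^{1-\delta}$ columns have $g>\bar g+2\delta$. Using instead the columns with $g\ge\bar g$ shows that only $o(n)$ columns have $g<\bar g-2\delta$.

*Restoring a row.* For $k\in S$ we have $\phi(S\setminus\{k\};S')=\max_l\,(g(l)+H_{kl}-1)$. The set $\{g\ge\bar g\}$ does not depend on row $k$, so by (F3) this maximum is at least $\bar g-\delta$. Thus $g(l)\le\phi(S\setminus\{k\};S')+3\delta$ for most $l$. There are polynomially many choices of $S,S',k$, and the same holds for columns. So for every $k,j$ and most $(k',l)$,
$$\phi(k;l)\le3\delta,\qquad\phi(k';j)\le3\delta,\qquad\phi(k,k';j,l)\le6\delta.\tag{9}$$

*Typical pairs.* Most entries of $H$ on $Y_t$ are at least $1-\delta/4$. Otherwise take linearly many smaller ones, and draw an arc $k\to k'$ between their rows when $H_{k,Y_t(k')}\ge1-\delta/4$. By optimality this digraph is acyclic, and the two halves of a topological order contradict (F2). By Lemmas 8 and 11.ii, most positions $(i,Y_t(i))$ are therefore fresh for the history outside row $i$.

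Let $\bar g_i$ be the median of $\phi(i;\cdot)$, and let $S_i=\{j:\phi(i;j)>\bar g_i+2\delta\}$. This set does not depend on row $i$, and we have seen that $|S_i|\le3n^{1-\delta}$. Over the rows satisfying this bound, Lemma 11.iii shows that the expected number of fresh positions $(i,j)$ with $j\in S_i$ and $H_{ij}\ge1-\delta/4$ is at most $n^{1-\delta/2+o(1)}$. So $Y_t(i)\notin S_i$ for most $i$.

For most $i$ we also have $\phi(i;Y_t(i))=1-H_{i,Y_t(i)}\ge-\delta$. Hence $\bar g_i\ge-3\delta$ for most $i$, and
$$\phi(k';l)\ge-5\delta\quad\text{for most }(k',l).\tag{10}$$

*Exchange.* Superpose optimal assignments for $(k;j)$ and $(k';l)$, where $k\ne k'$ and $j\ne l$. The alternating path from row $k$ ends at column $j$ or at row $k'$. Switching along it gives the usual exchange inequality
$$\phi(k;j)+\phi(k';l)\le\max\{\phi(k,k';j,l),\ \phi(k;l)+\phi(k';j)\}.$$
Together with (9) and (10), this proves (8).

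An entry of an optimal assignment satisfies $H_{kj}=1-\phi(k;j)$, which proves part i. For part ii, let $(a,b)$ be an optimal dual solution. Weak duality and (8) give $a_k+b_j\ge1-11\delta$ for all $k,j$. If an optimal assignment used $(i,j)$ and $(k,i)$ instead of the diagonal entry in question, then
$$H_{ii}\le a_i+b_i=H_{ij}+H_{ki}-(a_k+b_j)\le1+13\delta,$$
a contradiction. $\blacksquare$

We have $H_t\ge G_t$, and by part i equality holds on every optimal assignment for $H_t$. So the two matrices have the same optimal assignments, and **round $t$ of the unmasked run is iteration $t$ of FAQ.** Letting $\delta\to0$ slowly, and enlarging $\eta$, also gives condition (c) for round $t$.

### A.7 Completion of the Proofs

**Proof of Theorem 2.** Lemma 7 gives the statement about $Y_1$. It also shows that, with high probability, $P_1=Y_1$ and the run is normal before round $2$. In particular, $v\operatorname{tr}Y_1=(\kappa/\sqrt2+o(1))\theta$.

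By Proposition 12.i, a fixed point $i$ of $Y_2$ has $G_2(i,i)\ge(1-11\delta)\theta$. Proposition 10 with $J=\{i\}$ and $\mathcal R=\emptyset$ applies to every $i$. With Markov's inequality it gives $\operatorname{tr}Y_2\le n^{\beta+O(\delta)}$.

For the lower bound, reveal the off-diagonal entries of $H_2$ first. By (F1), at least $n/2$ vertices $i$ have $Y_1(i)\ne i$ and no revealed entry above $(1+\delta)\theta$ in their row or column. Now reveal the diagonal in order. Masks do not affect the history in round $2$. By Proposition 10, outside a negligible event, each of these vertices has $G_2(i,i)\ge(1+14\delta)\theta$ with conditional probability at least $n^{\beta-1-O(\delta)}$. Since $\beta>0$, at least $n^{\beta-O(\delta)}$ of them do so with high probability, for small $\delta$. They are fixed by $Y_2$, by Proposition 12.ii. Let $\delta\to0$. $\blacksquare$

**Proof of Theorem 1, part i.** Here $\beta>1/2$. We have $\Omega(Y_1,Y_1)=O(nL)$ and $\Omega(Y_1,Y_2)\ge n\theta/2$, and (1) gives $\Omega(Y_2,Y_2)\ge-Cn\theta$. So the objective increases along a fixed initial fraction of the segment from $Y_1$ to $Y_2$. Hence $\operatorname{tr}P_2\ge n^{1/2+c}$.

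By linearity, (1) holds with $P_2$ in place of $Y$. Let $S$ be the set of vertices moved by $Y_3$. Comparing $Y_3$ with $\mathrm{Id}$ gives
$$v\operatorname{tr}P_2\cdot|S|\le Cn\sqrt{|S|L},$$
so $|S|=o(n)$. Also by (1), $\Omega(P,P)=v(\operatorname{tr}P)^2+O(n\theta)$ for all doubly stochastic $P$. Since $P_3$ is at least as good as $Y_3$, we get $\operatorname{tr}P_3=n-o(n)$.

For any doubly stochastic $P$, each entry of $G[P]$ is within $2(n-\operatorname{tr}P)$ of the corresponding entry of $WW'$. With high probability $WW'=vn\,\mathrm{Id}+o(n)$ entrywise. So whenever $\operatorname{tr}P=n-o(n)$, the identity is the unique maximizer of $\langle G[P],\cdot\rangle$ over doubly stochastic matrices. Therefore $Y_4=\mathrm{Id}$, and the objective increases along the whole segment from $P_3$ to $\mathrm{Id}$. Thus $P_4=\mathrm{Id}$, and all later iterates equal it. $\blacksquare$

**Proof of Theorem 1, part ii.** Here $\beta<1/2$, so $\operatorname{tr}Y_2=o(\sqrt n)$ and the run is normal before round $3$.

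For $t=3,4$, suppose the run is normal before $t$, and consider a fixed point $i$ of $Y_t$ that no earlier permutation fixes. Masking $(i,i)$ does not alter the earlier permutations, and $G_t(i,i)\ge(1-o(1))\theta_t$ by Proposition 12.i. If $v\operatorname{tr}P_{t-1}\le(\mu+o(1))\theta_t$ for a constant $\mu<1$, then Proposition 10 and Markov's inequality bound the number of such $i$ by $n^{1-(1-\mu)^2+o(1)}$.

For $t=3$, Lemma 8 allows $\mu=\kappa/2<0.21$, so the exponent is below $1/2$. Therefore
$$\operatorname{tr}Y_3\le\operatorname{tr}Y_1+\operatorname{tr}Y_2+o(\sqrt n)=(\kappa+o(1))\sqrt{nL},$$
and the run is normal before round $4$. For $t=4$ we have $\theta_4\ge\theta/\sqrt3$. This allows $\mu=\kappa\sqrt{3/2}<0.51$, so $\operatorname{tr}Y_4\le n^{0.77}$.

For $T\le4$, the matrix $P_T$ is a convex combination of $Y_1,\dots,Y_T$, so it has $O(n^{0.77})$ positive diagonal entries. Condition on the positive entries used by the final projection. By optimality, the remaining rows and columns form a zero submatrix. They are therefore matched uniformly at random, which creates at most one fixed point in expectation. So with high probability the output has at most $n^{4/5}$ correct matches. $\blacksquare$
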